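# List Colorings with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frank and Tardos asked for a common generalization of their Rado–Lovász theorem and Schrijver's supermodular coloring theorem. The most direct candidate is false. We prove an asymptotically sharp version for constraints with small pairwise overlaps. The main result extends Kahn's list edge-coloring theorem to matroids. Consider a hypergraph with bounded edge size, degrees at most $k$ and codegrees $o(k)$, with an arbitrary matroid at every node. If each edge has $(1+o(1))k$ colors that are independent at all of its nodes, then one color per edge can be chosen so that every node receives an independent set. For hypergraphs with $e^{o(k)}$ edges, independence can be replaced by intersecting supermodular rank demands of value at most $k$, and then the degrees need not be bounded.

## 1. INTRODUCTION

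Let $S$ be a finite set, and let every $e\in S$ have a list $L(e)$ of colors from the ground set of a matroid with rank function $r$. A *choice* is a map $\varphi$ with $\varphi(e)\in L(e)$ for all $e$. A function $p:2^S\to\mathbf Z\cup\{-\infty\}$ is *intersecting supermodular* if
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\quad\text{whenever } X\cap Y\neq\varnothing .$$
We call it a *$k$-demand* if, in addition, $p(X)\le\min(k,|X|)$ for all $X$. A choice *supports* $p$ if $r(\varphi(X))\ge p(X)$ for all $X$.

The first theorem below is a special case of the common generalization of the theorems of Rado and Lovász given in [6].

**THEOREM 1.1** (A. Frank and É. Tardos [6]). *If every list has rank at least $k$, then any $k$-demand is supported by some choice.*

**THEOREM 1.2** (A. Schrijver [14] for equal lists, S. Iwata and Y. Yokoi [9] in general). *If the matroid is free and every list has at least $k$ elements, then any two $k$-demands are supported by a common choice.*

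Theorem 1.2 contains Galvin's theorem [7] on bipartite graphs. Frank and Tardos [6, Section 3] asked whether their result and Schrijver's have a common generalization. The obvious candidate is Theorem 1.2 with an arbitrary matroid and lists of rank $k$. For the rows and columns of a square array this is Kahn's basis conjecture, which contains Rota's basis conjecture (see [8]). Kahn's conjecture was recently disproved [16], so some surplus in the lists is unavoidable. We show that a surplus of $o(k)$ suffices when the constraints overlap little, even if each constraint has its own matroid.

Throughout, a *system* is a family of subsets $S_v\subseteq S$, called *sites*, together with a matroid $M_v$ on the set of colors for each site. It is an *$(h,d)$-system* if every element lies in at most $h$ sites and any two sites share at most $d$ elements. A list $L(e)$ is *admissible* if it is independent in $M_v$ whenever $e\in S_v$. In a hypergraph, $S$ is the edge set and $S_v$ is the set of edges at the node $v$.

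In the next two theorems $0<\varepsilon\le1$ and
$$\gamma=c_h\,\varepsilon^{4h+7},$$
where $c_h>0$ depends only on $h$.

**THEOREM 1.3.** *Suppose that every site of an $(h,\gamma k)$-system has at most $k$ elements, and that every element has an admissible list of at least $(1+\varepsilon)k$ colors. Then there is a choice such that, for every $v$, the colors of the elements of $S_v$ are distinct and independent in $M_v$.*

**THEOREM 1.4.** *Suppose that every site $S_v$ of an $(h,\gamma k)$-system carries a $k$-demand $p_v$ on its subsets, that every element has an admissible list of at least $(1+\varepsilon)k$ colors, and that $|S|\le e^{\gamma k}$. Then there is a choice supporting every $p_v$ in $M_v$.*

Theorem 1.3 puts no bound on $|S|$, and Theorem 1.4 puts no further bound on the sizes of the sites. Because of the surplus and the overlap condition, neither contains Theorem 1.2. For arbitrary overlaps we prove only that $h(k-1)+1$ colors suffice (Corollary 2.3).

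For free matroids, Theorem 1.3 is Kahn's theorem [10] on the list chromatic index of hypergraphs. Molloy and Postle [11] extended the linear case of that theorem to correspondence colorings, in which conflicts still occur between pairs of colors. In our setting a conflict is a circuit of arbitrary size.

For general matroids, asymptotic forms of Rota's conjecture were proved by Pokrovskiy [13], by Montgomery and Sauermann [12], and algorithmically by Arndt et al. [1], after earlier work of Bucić et al. [4]. Those results concern a single array, in which the constraints of one direction require only distinctness. Theorem 1.3 implies the result of [13]. It does not give the complete bases obtained in [12].

The proof uses Brualdi's exchange theorem [3] to turn each contraction into the loss of one color from each affected list. That theorem also appears in [4, 12]. We compensate the losses by capped martingale weights, in the manner of the online edge-coloring method of Blikstad, Svensson, Vintan and Wajc [2].

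The difficulty is that the exchange bijections depend on all colors chosen earlier at the site. They may therefore be correlated with the losses at other sites. We overcome this by averaging over all possible histories of a site in advance. Weighted by a likelihood factor, a correct guess of the history costs only $e^{O(k)}$, and small overlaps give concentration strong enough to pay for it.

## 2. THE MODEL

We first replace a supermodular demand by independence along the paths of a forest. The idea is based on the bunch partitions of Yokoi [15].

Call a set $X$ *effective* for $p$ if $p(X)\ge2$ and $p(Y)<p(X)$ for every nonempty proper subset $Y$ of $X$. A maximal effective set is a *bunch*.

**LEMMA 2.1** (cf. [15]). *The bunches of a $k$-demand are pairwise disjoint. A choice that uses no loops and supports the restriction of $p$ to every bunch supports $p$.*

*Proof.* Let $X$ and $Y$ be effective sets that meet, and let $Z$ be a minimal maximizer of $p$ among the nonempty subsets of $X\cup Y$. Then $Z$ is effective, and we may suppose that it meets $X$. If $X\not\subseteq Z$, then
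$$p(X\cup Z)\ge p(Z)+p(X)-p(X\cap Z)>p(Z),$$
a contradiction. So $X\subseteq Z$. Now $Z$ meets $Y$, and the same argument gives $Y\subseteq Z$. Thus $X\cup Y$ is effective, which proves the first statement.

For the second, observe that every set $X$ with $p(X)\ge 2$ contains an effective set of value at least $p(X)$. ∎

**LEMMA 2.2.** *Let $p$ be a $k$-demand on a linearly ordered set $E$. There is a rooted forest on $E$ with the following properties.*

(a) *Every element has at most $k-1$ proper ancestors, and they precede it.*

(b) *For any matroid, a choice whose colors are distinct and independent along every path from a root supports $p$.*

*Proof.* We use induction on $|E|$. Elements lying in no bunch become isolated roots. Let $P$ be a bunch with first element $t$. For nonempty $X\subseteq P-t$ put
$$p'(X)=\max\{p(X),\,p(X+t)-1\}.$$
Applying the supermodular inequality for $p(Z)-|Z\cap\{t\}|$ to sets attaining the maxima shows that $p'$ is intersecting supermodular. Clearly $p'(X)\le|X|$. Since $P$ is effective, $p'\le k-1$. Take the forest for $p'$ and make its roots children of $t$. Doing this for every bunch gives (a).

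Let $\varphi$ be as in (b) for a matroid $M$. By induction, $\varphi$ supports $p'$ in $M/\varphi(t)$. Hence it supports $p$ on the subsets of $P$, and Lemma 2.1 applies. ∎

**COROLLARY 2.3.** *Suppose that every element lies in at most $h$ sites, each carrying a $k$-demand, and has an admissible list of $h(k-1)+1$ colors. Then some choice supports all the demands.*

*Proof.* Order $S$, take the forests of Lemma 2.2, and choose the colors in order. At each site, the colors of the ancestors of $e$ span at most $k-1$ members of $L(e)$. ∎

The next lemma is Brualdi's theorem applied to a truncation of $M$.

**LEMMA 2.4** (R. A. Brualdi [3]). *Let $I$ and $J$ be independent sets of equal size in a matroid $M$. There is a bijection $\pi:I\to J$, fixing $I\cap J$, such that $J-\pi(c)$ is independent in $M/c$ for every $c\in I$.*

We fix one such bijection for every triple $(M,I,J)$.

Put $m=\lceil(1+\varepsilon)k\rceil\le3k$ and shorten all lists to size $m$. The elements of $S$ will be processed in a fixed order. For $t,e\in S_v$ we define when *$t$ acts on $e$ at $v$* by one of two rules.

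* **Rule A** (for Theorem 1.3). Every $t\in S_v$ acts on every $e\in S_v$, including itself.
* **Rule B** (for Theorem 1.4). $t$ acts on $e$ if it is a proper ancestor of $e$ in the forest of $p_v$.

Both rules have the following property.

(∗) At most $k$ elements act on $e$ at $v$. If they are $t_0,t_1,\dots$ in order, then the elements that precede $t_j$ and act on it at $v$ are exactly $t_0,\dots,t_{j-1}$.

For $e\in S_v$ we maintain a set $Q_v(e)$, initially empty, and a *local list* $L_v(e)$, initially $L(e)$. They will satisfy:
$$Q_v(e)\text{ is independent in }M_v,\qquad L_v(e)\text{ is independent in }M_v/Q_v(e),\qquad |L_v(e)|=m-|Q_v(e)|. \tag{2.1}$$

In *step $t$*, the element $t$ *proposes* a color $c\in L(t)$. The proposal is *accepted at $v$* if $c\in L_v(t)$.

Suppose that $t$ acts on $e$ at $v$. By (∗) we have $Q_v(t)=Q_v(e)$ just before the step. Lemma 2.4, applied in $M_v/Q_v(e)$, therefore gives a bijection $\pi:L_v(t)\to L_v(e)$. If $c$ is accepted at $v$, we add $c$ to $Q_v(e)$ and delete $\pi(c)$ from $L_v(e)$. Otherwise both sets are unchanged. All updates in a step are simultaneous, and (2.1) is preserved.

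We shall use the fact that the bijection from $L_v(t_j)$ to $L_v(e)$ is determined by the proposals of $t_0,\dots,t_{j-1}$.

## 3. RANDOM PROPOSALS

All logarithms are natural. Define
$$\eta=\frac{\varepsilon}{12},\qquad K=\Big(\frac4\varepsilon\Big)^h,\qquad \alpha=\frac{\eta}{8hK},\qquad \beta=\frac{\varepsilon\eta}{8K},\qquad \theta=\frac{\eta^2}{16hK^2},$$
and let $\lambda$ be given by
$$\lambda\alpha\eta/4=\log(6K)+3\log(1+1/\beta)+2 .$$
In this section we assume $k\ge1/(2\gamma)$. If $c_h$ is small enough, then
$$2\lambda^2h^2K^2\gamma\le\varepsilon^2,\qquad \gamma\le\frac\theta2,\qquad \frac{2K}{k}\le\frac\eta2,\qquad \frac{hK(h^2\gamma k+1)}{k}\le\frac\eta4 . \tag{3.1}$$

Put $N=m(1-\eta)/(1+\eta)^2$, so that $N\ge(1+\varepsilon/2)k$. For $0\le j\le k$ let
$$a_j=\frac1{N-j}\le\frac2{\varepsilon k},\qquad W_j=\frac{(1+\eta)N}{N-j}\le\frac4\varepsilon .$$
Comparing a sum with an integral gives
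$$\log W_J\ge\frac\eta2+\sum_{j<J}a_j . \tag{3.2}$$

For $e\in S_v$ and $c\in L(e)$ we maintain a weight $w_v(e,c)$, initially $1$. It vanishes outside $L_v(e)$, and it is at most $W_j$ after $j$ elements have acted on $e$ at $v$. Let
$$x(e,c)=\frac1m\prod_{v:\,e\in S_v}w_v(e,c)\le\frac Km,\qquad X(e)=\sum_{c\in L(e)}x(e,c).$$

The ordered set $S$ is divided into consecutive *batches*. A batch is started only if $X(e)\ge1-\eta$ for all $e$. Its elements $t$ make independent proposals with the distributions
$$q(t,c)=\frac{x(t,c)}{X(t)}\le\frac{2K}{k}, \tag{3.3}$$
computed at the start of the batch. The steps of the batch are then performed one at a time.

Say that $t$ *reweights* $e$ if $t\ne e$, they lie in exactly one common site, and $t$ acts on $e$ there. Suppose that $t$ proposes $c$ and acts on $e$ at $v$, with bijection $\pi$. The weights are updated as follows.

1. If $c\in L_v(t)$, set $w_v(e,\pi(c))=0$.
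2. If $t$ reweights $e$, divide $w_v(e,\pi(c'))$ by $1-q(t,c')$ for every $c'\in L_v(t)-c$.
3. Let $j$ be the number of elements that have now acted on $e$ at $v$. Replace every weight $w_v(e,\cdot)$ exceeding $W_j$ by $0$. The corresponding color is said to be *discarded at $(v,e)$*. It stays in the local list.

If $t$ reweights $e$, operations 1 and 2 together preserve the conditional expectation of every weight. If it does not, no weight of $e$ increases.

We introduce two families of positive supermartingales with initial value $1$, called *potentials*. We use Hoeffding's lemma: if $\xi$ has mean $0$ and takes values in an interval of length $d$, then $\mathbf E\,e^{s\xi}\le e^{s^2d^2/8}$.

**The first potential.** In a step that reweights $e$, consider the change of $X(e)$ caused by operations 1 and 2. It has mean $0$. It equals a constant minus the term of at most one deleted color, so it ranges in an interval of length $2K/k$. There are at most $hk$ such steps.

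Let $Y(e)$ be the sum of these changes so far, and let $n(e)$ be their number. With $\mu=\eta k/(2hK^2)$, the process
$$\Psi_e=\exp\Big(-\mu Y(e)-\frac{\mu^2K^2n(e)}{2k^2}\Big)$$
is a supermartingale, and
$$Y(e)\le-\eta/2\quad\text{implies}\quad\Psi_e\ge e^{2\theta k}. \tag{3.4}$$

**The second potential.** This one controls the discarded colors.

**LEMMA 3.1.** *For every $v$ and $e\in S_v$ there is a potential $\Phi_{v,e}$ that is at least $e^k$ whenever $\alpha m$ or more colors have been discarded at $(v,e)$. Its evolution during a batch, given the state at the start, depends only on the proposals of elements that share a site with a member of $S_v$.*

*Proof.* Let $t_0,t_1,\dots$ be the elements acting on $e$ at $v$. Put
$$y_j(c)=\prod_{u\ne v:\ t_j\in S_u}w_u(t_j,c)\le K .$$
We let $y_j$ evolve until the batch of $t_j$ starts, and keep it constant from then on.

A *test* is a pair $(\sigma,J)$. Here $\sigma\in\prod_jL(t_j)$ is a guess of the proposals of the $t_j$, and $J$ assigns to every $c\in L(e)$ a multiple of $\lceil\beta k\rceil$ in $[0,k]$. There are at most $(1+1/\beta)^{3k}$ functions $J$.

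The guess determines bijections $\pi_j^\sigma$ from the local list of $t_j$ to that of $e$. These do not depend on the random process. Define
$$Z_{\sigma,J}=\sum_{c\in L(e)}\ \sum_{j<J(c)}a_j\Big(y_j\big((\pi^\sigma_j)^{-1}(c)\big)-1\Big),$$
omitting undefined terms. Initially $Z_{\sigma,J}=0$. Call $\sigma$ *correct* if it agrees with all proposals made so far by the $t_j$.

**CLAIM 1.** *If at least $\alpha m$ colors have been discarded at $(v,e)$, there is a $J$ such that $Z_{\sigma,J}\ge\alpha\eta k/4$ for every correct $\sigma$.*

*Proof.* Suppose that $c$ was discarded when the $i$th element acted on $e$. For $j<i$ let $c_j$ be the color of $t_j$ that was matched to $c$. By (∗), $w_v(t_j,c_j)\le W_j$ at the start of the batch of $t_j$. Hence, by (3.1) and (3.3), step $t_j$ increased $\log w_v(e,c)$ by at most
$$-\log\big(1-q(t_j,c_j)\big)\le(1+\eta)\frac{W_j\,y_j(c_j)}{(1-\eta)m}=a_j\,y_j(c_j).$$
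The weight came to exceed $W_i$, so (3.2) yields
$$\sum_{j<i}a_j\big(y_j(c_j)-1\big)>\frac\eta2 .$$
Let $J(c)$ be $i$ rounded down to a multiple of $\lceil\beta k\rceil$. The rounding lowers the sum by at most $\beta k\cdot2K/(\varepsilon k)=\eta/4$. Put $J(c)=0$ for the colors that were not discarded, and sum over $c$. ∎

For $g\in S$ let $n_g$ be the number of indices $j$ such that $g$ reweights $t_j$ at a site other than $v$. Put $d_g=4Kn_g/(\varepsilon k)$.

**CLAIM 2.** *The increase of $Z_{\sigma,J}$ in step $g$ is at most a random variable of conditional mean $0$ that ranges in an interval of length $d_g$. Moreover, $d_g=0$ for $g\in S_v$, and $\lambda^2\sum_gd_g^2/8\le k$.*

*Proof.* Discards, and updates without reweighting, can only decrease $Z_{\sigma,J}$. The remaining change has mean $0$.

For a fixed $j$, each color of $t_j$ occurs at most once in $Z_{\sigma,J}$. So the contribution of $t_j$ to the remaining change is a constant minus at most one term, and this term is at most $2Ka_j\le4K/(\varepsilon k)$. This proves the first statement.

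An element of $S_v$ shares the site $v$ with every $t_j$, so it cannot reweight $t_j$ at another site. Thus $d_g=0$ for $g\in S_v$.

Every site other than $v$ contains at most $\gamma k$ of the $t_j$, so $n_g\le h\gamma k$. By (∗), $\sum_gn_g\le hk^2$. Therefore
$$\sum_gd_g^2\le16h^2K^2\gamma k/\varepsilon^2,$$
and (3.1) completes the proof. ∎

Suppose that $i$ of the elements $t_j$ have been processed. Define $\Phi_{v,e}$ as the average, over all tests, of
$$\Big(\frac{k}{2K}\Big)^{i}\;\mathbf 1[\sigma\text{ is correct}]\;\exp\Big(\lambda Z_{\sigma,J}-\frac{\lambda^2}8\sum_{g\text{ processed}}d_g^2\Big). \tag{3.5}$$

Each expression (3.5) is a supermartingale. In step $t_j$ a correct guess remains correct with probability at most $2K/k$, and $Z_{\sigma,J}$ does not increase. In every other step the first two factors are unchanged, and Hoeffding's lemma applies by Claim 2.

The correct guesses form a fraction $m^{-i}$ of all guesses. So if $\alpha m$ colors have been discarded, the two claims give
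$$\Phi_{v,e}\ge(6K)^{-k}(1+1/\beta)^{-3k}\exp(\lambda\alpha\eta k/4-k)=e^k .$$
The statement on dependence follows from the construction, since the distributions $q$ are fixed during a batch. ∎

Call a state *good* if all the potentials $\Psi_e$ and $\Phi_{v,e}$ are at most $e^{\theta k}$.

**LEMMA 3.2.** *In a good state, $X(e)\ge1-\eta$ for every $e$.*

*Proof.* The value $X(e)$ equals $1+Y(e)$ minus two kinds of losses. By (3.4), $Y(e)>-\eta/2$.

By Lemma 3.1, at most $h\alpha m$ colors of $e$ have been discarded. Each discard costs at most $2K/m$, so their total cost is at most $\eta/4$.

At most $h^2\gamma k+1$ elements act on $e$ without reweighting it. Each deletes at most $h$ colors, at a cost of at most $K/m$ per color. By (3.1) the total is again at most $\eta/4$. ∎

In particular, a new batch can be started from any good state.

## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.4.* We may assume $|S|\ge2$, and then $k\ge1/(2\gamma)$. Order $S$ arbitrarily, use Rule B, and let every element form its own batch. Stop if the state ceases to be good.

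There are at most $(h+1)|S|$ potentials. By the maximal inequality for nonnegative supermartingales, the probability of stopping is at most
$$(h+1)|S|\,e^{-\theta k}\le(h+1)e^{-\theta k/2}<1,$$
provided $c_h$ is small.

Consider a run that does not stop, and let $\varphi(e)$ be the proposal of $e$. All its weights were positive when it was made, so it was accepted at every site containing $e$. By (2.1), the colors along every path from a root in the forest of $p_v$ are distinct and independent in $M_v$. Lemma 2.2 finishes the proof. ∎

For Theorem 1.3 we use a bounded number of large batches, so that the local lemma can replace the union bound. The price is that a few proposals are not accepted.

*Proof of Theorem 1.3.* If $\gamma k<1$, the sites are disjoint and a greedy choice works. So assume $k\ge1/\gamma$, and use Rule A.

Partition $S$ greedily into $hk$ classes, each meeting every site at most once. Group these classes as evenly as possible into $T=\lceil32h^3K^2\rceil$ batches. Every batch then meets every site in at most $2hk/T$ elements.

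Say that $t$ *fails* if its proposal is not accepted at some site containing $t$. The proposal belonged to all local lists of $t$ at the start of the batch. Since then these lists have lost at most $2h^2k/T$ colors altogether. By (3.3), the probability of failure, given all earlier steps, is at most
$$\frac{4h^2K}T\le f:=\frac1{8hK}.$$
Suppose that $i_v$ elements of $S_v$ have been processed and $u_v$ of them have failed. Then
$$\Theta_v=2^{u_v}(1+f)^{-i_v}$$
is a supermartingale, and we add it to the potentials.

**CLAIM.** *From a good state, the proposals of the next batch can be chosen so that no potential grows by a factor greater than $e^{\theta k/T}$.*

*Proof.* By Markov's inequality, a given potential violates this with probability at most $e^{-\theta k/T}$.

Join two elements if they share a site. This graph has degrees less than $hk$. The evolution of each potential depends only on the proposals within distance $2$ of the element to which it belongs (for $\Theta_v$, of any element of $S_v$). Thus each violation is mutually independent of all but $O_h(k^4)$ others.

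Now $\theta/T=\Omega_h(\varepsilon^{4h+2})$ and $k\ge c_h^{-1}\varepsilon^{-4h-7}$. So, for small $c_h$, the Lovász local lemma [5] applies. ∎

Apply the claim $T$ times. Every potential is at most $e^{\theta k}$ at the end of each batch, so the process runs to completion. From $\Theta_v\le e^{\theta k}$ we get $u_v\log2\le(\theta+f)k$, and hence
$$u_v<\frac{k}{2hK}\qquad\text{for every }v. \tag{4.1}$$

Under Rule A, all the final sets $Q_v(e)$ equal the set $Q_v$ of proposals accepted at $v$. Give every element that did not fail its proposed color. At each site these colors are distinct members of the independent set $Q_v$.

We color the failed elements one by one, keeping their colors independent in each $M_v/Q_v$. By Lemma 3.2, a failed element $e$ has at least
$$(1-\eta)m/K\ge k/(2K)$$
colors with $x(e,c)>0$ in the final state. By (2.1), these colors form an independent set of $M_v/Q_v$ whenever $e\in S_v$. The colors already given to failed elements of $S_v$ therefore span at most $u_v$ of them in $M_v/Q_v$. By (4.1), some color remains available at all sites containing $e$. ∎

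**REMARK.** In the proof of Theorem 1.4 the order is arbitrary, and the color of an element is chosen without using the lists of later elements. When $|S_v|\le k$ and $p_v(X)=|X|$, each forest can be taken to be the path given by the order of arrival. Under the hypotheses of that theorem we thus obtain a randomized online algorithm for inputs fixed in advance.

## 5. APPLICATIONS TO GRAPHS AND ARRAYS

Apply Theorem 1.3 with $h=2$ and $\varepsilon$ of order $\Delta^{-1/15}$, and use Corollary 2.3 for bounded $\Delta$. This gives the following.

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. Let $G$ be a simple graph of maximum degree $\Delta$, with a matroid $M_v$ at every node. Suppose that each edge $uv$ has a list of at least $\Delta+C\Delta^{14/15}$ colors that is independent in both $M_u$ and $M_v$. Then the edges can be colored from their lists so that the colors at each node $v$ are distinct and independent in $M_v$.*

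The axis-parallel lines of a $d$-dimensional array form a $(d,1)$-system. Hence:

**COROLLARY 5.2.** *For every $d$ there is a constant $C_d$ with the following property. Suppose that each cell of an array $\{1,\dots,n\}^d$ contains a set of rank at least $n+C_d\,n^{1-1/(4d+7)}$ in a matroid. Then one element can be selected from each cell so that every axis-parallel line receives $n$ independent elements.*

Finally we return to the question of Frank and Tardos.

**THEOREM 5.3.** *Let $p_1,\dots,p_h$ be $k$-demands on a set $S$ with $|S|\le e^{\gamma k}$. Suppose that, for $i\ne j$, a bunch of $p_i$ and a bunch of $p_j$ share at most $\gamma k$ elements. If every list has rank at least $(1+\varepsilon)k$ in a matroid $M$, then one choice supports all the $p_i$ in $M$.*

*Proof.* Replace each list by a maximal independent subset. Take the bunches of all the $p_i$ as sites, each with the restriction of its own function. By Lemma 2.1 this is an $(h,\gamma k)$-system. Apply Theorem 1.4, and then Lemma 2.1 again. ∎

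**REMARK.** The leading term $k$ cannot be reduced, as a single site with equal lists shows. The overlap condition cannot be omitted from Theorems 1.3 and 1.4: a triangle with $k/2$ parallel edges on each side needs $3k/2$ colors, even for free matroids.

This example does not arise from two demands $p_1,p_2$. In that case Corollary 2.3 shows that lists of rank $2k-1$ always suffice. We do not know whether rank $(1+o(1))k$ suffices without any condition on the bunches.
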